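\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Exa}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ex}{\mathsf{e}}

\title{Error Exponents of Self-aware Social Learning over Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study social learning over a graph in which each agent has its own true hypothesis. For the self-aware social learning (SASL) algorithm, Ntemos, Bordignon, Vlaski and Sayed proved convergence in probability and gave a sufficient condition for an agent to learn. Under the same assumptions, we show that the condition is also necessary, that convergence is almost sure, and that the error probability decays exponentially. Under their conditions for global consistency, and for signals of fixed quality, the worst error exponent over networks of $N$ agents has order exactly $1/N^2$. We then determine the best exponent that any rule, centralized or not, can have for the probability of a confident false belief. A decentralized algorithm attains it simultaneously for all agents, all false hypotheses and all assignments of true hypotheses. The decisions of this algorithm have an error exponent bounded below independently of the network.
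\end{abstract}

\begin{IEEEkeywords}
social learning, self-interested agents, adaptive weights, error exponents.
\end{IEEEkeywords}

\section{Introduction}

In \emph{social learning}, agents on a graph test a finite set of hypotheses by alternating a Bayesian update on private data with a pooling of their neighbors' beliefs \cite{jad,lal,ned}. With fixed pooling weights the network ends in agreement, which is the wrong outcome when different agents observe different states.

Ntemos, Bordignon, Vlaski and Sayed \cite{src} addressed this with self-aware social learning (SASL), where the weight of a link follows the posterior probability that its endpoints share a state. The network then splits asymptotically into sub-networks. Their main result \cite[Theorem 2]{src} says that beliefs concentrate, in probability, on the hypotheses that best fit each sub-network.\footnote{All comparisons are with the arXiv version of \cite{src}.} It does not bound the probability of error or say whether another rule could do better. We strengthen it as follows.
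\begin{enumerate}
\item Convergence is almost sure, and the sufficient condition for learning is necessary (Theorem \ref{thm:as}).
\item The error probability decays exponentially, with an explicit exponent (Theorem \ref{thm:exp}). Under the conditions of \cite[Corollary 1]{src}, this exponent is at least of order $1/N^2$, and some networks attain that order (Theorem \ref{thm:slow}).
\item For every set of state assignments on which learning is possible, we find the optimal exponent of confident errors (Theorem \ref{thm:opt}). For the set on which SASL learns, and for a maximal set containing it, the optimum is attained by agents that know only their own likelihoods. Their decisions can improve on the exponent of SASL by a factor of order $N^2$ (Theorem \ref{thm:dec}).
\end{enumerate}

When all agents share one state, large deviations are known for fixed weights \cite{lal} and for random networks \cite{baj}. Recent work argues that error probability, rather than the decay rate of beliefs, is the proper measure of performance, and computes its exact asymptotics \cite{sca,car}. Those analyses do not cover SASL, where the rare data that cause an error also change the weights. For multiple states, Marano and Sayed \cite{mar} study an LMS-type detector and observe numerically that cooperation can hurt some agents. Shumovskaia, Kayaalp and Sayed \cite{shu} study a constant step-size rule on community graphs. Khammassi, Matta and Sayed \cite{kha} obtain almost-sure guarantees when the number of clusters is known. Theorem \ref{thm:opt} applies to any rule in the present model: it gives a rule that learns wherever the given one does, with the best possible exponent of confident errors.

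Several ideas used here are borrowed. The comparison with frozen weights is from \cite{src}. The slow recovery of log-linear learning from outdated evidence is the motivation of \cite{asl}. Choosing collaborators from stand-alone estimates appears in \cite{zhao}. That an option to abstain improves error exponents, up to the Kullback--Leibler (KL) divergences, is known for centralized tests \cite{gut,gri,lj}.

\subsection{Notation}
We write $D(P\|Q)$ for the KL divergence and
\[
\Ch(P,Q)=\max_{0\le u\le1}\Big\{-\log\sum_\zeta P(\zeta)^{1-u}Q(\zeta)^u\Big\}
\]
for the Chernoff information. For events $\mathcal E_i$ and a law $\PP_x$, the lower and upper limits of $-\frac1i\log\PP_x(\mathcal E_i)$ are $\underline\ex_x(\mathcal E_i)$ and $\overline\ex_x(\mathcal E_i)$. We write $\ex_x(\mathcal E_i)$ when they agree. A minimum over the empty set is $\infty$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

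\section{Problem Formulation}

The agents $1,\dots,N$ are the vertices of a connected undirected graph. The hypotheses form an ordered set $\Theta$ of size $M\ge2$. An \emph{assignment} $\vartheta=(\theta^{(1)},\dots,\theta^{(N)})\in\Theta^N$ lists the true states, and all probabilities are conditional on it. At time $i\ge1$ agent $k$ observes $\zeta_{k,i}\in\mathcal Z_k$, drawn from $L_k(\theta^{(k)})=L_k(\cdot|\theta^{(k)})$. Observations are independent over time and across agents. We keep the assumptions of \cite{src} throughout.

\begin{Asm}[\textbf{Full support and uniform priors}]
The sets $\mathcal Z_k$ are finite, all likelihoods are positive, and all initial beliefs are uniform.
\end{Asm}

\begin{Def}[\textbf{Classes and profiles}]
Two hypotheses lie in the same \emph{class} of agent $k$ if they have the same likelihood $L_k$. A \emph{profile} $y=(y_1,\dots,y_N)$ is a choice of one class for each agent. The profile $x=x(\vartheta)$ of an assignment is given by $\theta^{(k)}\in x_k$.
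\end{Def}

The class $x_k$ is denoted by $\Theta_k^\star$ in \cite{src}. We write $L_k(y_k)$ for the likelihood common to a class. The law of the data depends on $\vartheta$ only through $x$ and is denoted by $\PP_x$. We exclude the trivial case in which every agent has a single class. Signal quality is measured by
\[
B=\max_{k,\zeta,\theta,\theta'}\log\frac{L_k(\zeta|\theta)}{L_k(\zeta|\theta')},
\qquad
c=\min_k\min_{y_k\ne y_k'}\Ch\big(L_k(y_k),L_k(y_k')\big).
\]
These satisfy $0<c\le B<\infty$.

A \emph{rule} for agent $k$ is a sequence of probability vectors on $\Theta$, the $i$th being any function of the observations of \emph{all} agents up to time $i$. It \emph{learns at} $\vartheta$ if its belief in $\theta^{(k)}$ tends to $1$ in probability.

\section{Adaptive Combination Weights}

We recall SASL. Agent $k$ keeps the local belief $\pi_{k,i}(\theta)\propto\prod_{t\le i}L_k(\zeta_{k,t}|\theta)$. For distinct neighbors $k,\ell$, put $w_{k\ell,i}=\sum_\theta\pi_{k,i}(\theta)\pi_{\ell,i}(\theta)$. Put $w_{kk,i}=1$, and $w_{k\ell,i}=0$ for all other pairs. The weights and the cooperative beliefs are
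\begin{equation}\label{eq:sasl}
[A_i]_{\ell k}=\frac{w_{k\ell,i}}{\sum_m w_{km,i}},\qquad
\mu_{k,i}(\theta)\propto\prod_\ell\big(L_\ell(\zeta_{\ell,i}|\theta)\,\mu_{\ell,i-1}(\theta)\big)^{[A_i]_{\ell k}}.
\end{equation}

We need the limiting objects of \cite{src} for every profile $y$, not only the true one. For distinct neighbors let $\eta_{k\ell}=|y_k\cap y_\ell|/(|y_k||y_\ell|)$. Let $\eta_{kk}=1$, and $\eta_{k\ell}=0$ otherwise. The \emph{sub-network} $\bar{\mathcal N}_k$ is the component of $k$ in the graph of links with $\eta>0$. Define
\[
\sigma_k=\sum_\ell\eta_{k\ell},\qquad
[A(y)]_{\ell k}=\frac{\eta_{k\ell}}{\sigma_k},\qquad
V_k=\sum_{\ell\in\bar{\mathcal N}_k}\sigma_\ell .
\]
Let $p_k(\ell;y)=\sigma_\ell/V_k$ for $\ell\in\bar{\mathcal N}_k$, and $0$ otherwise. Since $\eta$ is symmetric with positive diagonal, $A(y)^\T$ is a reversible aperiodic transition matrix on each sub-network. Hence the $k$th row of $(A(y)^\T)^n$ converges geometrically to $p_k(\cdot;y)$. The sub-network confidence and its set of maximizers are
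\[
C_k(\theta;y)=-\sum_\ell p_k(\ell;y)\,D\big(L_\ell(y_\ell)\|L_\ell(\theta)\big),\qquad
\bar\Theta_k(y)=\arg\max_\theta C_k(\theta;y).
\]

\subsection{Behavior of the Weights}

For a pair $(\theta,\theta')$ let
\[
\lambda_{k,i}=\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\theta')},\qquad
\mathcal L_{k,i}=\log\frac{L_k(\zeta_{k,i}|\theta)}{L_k(\zeta_{k,i}|\theta')},\qquad
Y^y_{k,i}=\sum_\ell p_k(\ell;y)\mathcal L_{\ell,i}.
\]
In vector form, \eqref{eq:sasl} reads
\begin{equation}\label{eq:rec}
\lambda_i=A_i^\T(\lambda_{i-1}+\mathcal L_i),\qquad\lambda_0=0.
\end{equation}
Since $A_i^\T$ is stochastic, for all $0\le\tau\le i$ we have
\begin{equation}\label{eq:crude}
\min_\ell\lambda_{\ell,\tau}-B(i-\tau)\le\lambda_{k,i}\le\max_\ell\lambda_{\ell,\tau}+B(i-\tau).
\end{equation}

Call a time $t\ge1$ \emph{$y$-bad} if some agent $\ell$ has $\sum_{\theta\notin y_\ell}\pi_{\ell,t}(\theta)>t^{-3}$. The second part of the next lemma holds for every data sequence, so it can be used on rare events.

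\begin{Lem}[\textbf{Tracking between bad times}]\label{lem:track}
\leavevmode
\begin{enumerate}
\item For every $t\ge1$, $\PP_x(t\text{ is $x$-bad})\le NM^2t^3e^{-ct}$.
\item There is a constant $K$, depending only on the graph and the likelihoods, with the following property. For any profile $y$, if no time in $(\tau,i]$ is $y$-bad, then for every agent $k$ and every pair of hypotheses,
\begin{equation}\label{eq:track}
\min_\ell\lambda_{\ell,\tau}-K\le\lambda_{k,i}-\sum_{t=\tau+1}^iY^y_{k,t}\le\max_\ell\lambda_{\ell,\tau}+K.
\end{equation}
\end{enumerate}
\end{Lem}
\begin{proof}See Appendix \ref{app:track}.\end{proof}

\section{Analysis of the Algorithm}

Fix an assignment with profile $x$. Theorem 2 of \cite{src} states that $\mu_{k,i}(\theta)\to0$ in probability for $\theta\notin\bar\Theta_k(x)$, so that agent $k$ learns if $\bar\Theta_k(x)=\{\theta^{(k)}\}$. We first settle the mode of convergence and the case of ties.

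\begin{Thm}[\textbf{Exact condition for learning}]\label{thm:as}
For all $k$ and $\theta$, almost surely,
\[
\frac1i\log\mu_{k,i}(\theta)\to C_k(\theta;x)-\max_{\theta'}C_k(\theta';x).
\]
Moreover, the following are equivalent:
(a) $\bar\Theta_k(x)=\{\theta^{(k)}\}$;
(b) $\mu_{k,i}(\theta^{(k)})\to1$ almost surely;
(c) $\mu_{k,i}(\theta^{(k)})\to1$ in probability.
\end{Thm}
\begin{proof}See Appendix \ref{app:as}.\end{proof}

We turn to the probability of error. The conditions for global consistency in \cite[Corollary 1]{src} are
\begin{equation}\label{eq:glob}
x_k\cap x_\ell=\emptyset\ \text{ for all neighbors with }\theta^{(k)}\ne\theta^{(\ell)},
\qquad
\bigcap_{\ell\in\bar{\mathcal N}_k}x_\ell=\{\theta^{(k)}\}\ \text{ for all }k.
\end{equation}

\begin{Thm}[\textbf{Exponential decay of the error probability}]\label{thm:exp}
Let $\theta\notin\bar\Theta_k(x)$ and $\theta'\in\bar\Theta_k(x)$. For this pair put
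\[
\phi(s)=-\log\EE_x\exp(sY^x_{k,1}),\qquad G=\sup_{s\ge0}\min\{c-sB,\phi(s)\}.
\]
\begin{enumerate}
\item For all $\gamma\in(0,1)$, $s\ge0$ and $i\ge1$,
\[
\PP_x\big(\mu_{k,i}(\theta)\ge\gamma\big)\le2NM^2i^4\,(e^K/\gamma)^s\,e^{-i\min\{c-sB,\phi(s)\}}.
\]
In particular, $\underline\ex_x(\mu_{k,i}(\theta)\ge\gamma)\ge G>0$.
\item If \eqref{eq:glob} holds, then
\[
G\ge\frac{c^2}{2BV_k}\ge\frac{c^2}{2BN(1+\deg_{\max})}\ge\frac{c^2}{2BN^2},
\]
where $\deg_{\max}$ is the largest degree in the graph.
\end{enumerate}
\end{Thm}
\begin{proof}See Appendix \ref{app:exp}.\end{proof}

The next example shows that this dependence on $N$ is real.

\begin{Exa}[\textbf{One informed agent at a boundary}]\label{ex}
Let $\Theta=\mathcal Z_k=\{+,-\}$ and fix $q\in(0,1/2)$. An \emph{informed} agent observes its state with probability $1-q$ and the opposite symbol otherwise. An \emph{uninformed} agent observes a fair coin. Then
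\[
B=\log\frac{1-q}{q},\qquad c=-\tfrac12\log\big(4q(1-q)\big),
\]
and the KL divergence between the two informed likelihoods is $d=(1-2q)B$.

Let $H$ be a connected graph of uninformed agents in state $+$, with $n$ vertices and $m$ edges. Let $H'$ be a connected graph of informed agents in state $-$, with $n'$ vertices and $m'$ edges. A further agent, numbered $1$, is informed, has state $+$, and is joined to one vertex of $H$ and one of $H'$. Conditions \eqref{eq:glob} hold. The sub-networks are $H\cup\{1\}$ and $H'$, and the corresponding values of $V_k$ are
\[
V=n+m+2,\qquad V'=n'+2m'.
\]
Agent $1$ has weight $p=3/(2V)$ in its sub-network.
\end{Exa}

\begin{Thm}[\textbf{Tightness}]\label{thm:slow}
In Example \ref{ex}, for every $k\in H\cup\{1\}$ and $\gamma\in(0,1)$,
\begin{equation}\label{eq:slow}
\overline\ex_x\big(\mu_{k,i}(-)\ge\gamma\big)\le cp\,\frac{V+V'+2}{V'+1}.
\end{equation}
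For each $N\ge7$, the right side is at most $27c/N^2$ for a suitable pair of cliques $H,H'$, and at most $3c/(N-1)$ for a network that is a path. Furthermore, the bound $G$ of Theorem \ref{thm:exp} cannot be multiplied by any universal constant larger than $1$.
\end{Thm}
\begin{proof}See Appendix \ref{app:slow}.\end{proof}

The mechanism is as follows. While agent $1$ is locally mistaken, its link to $H'$ is open, and false evidence accumulates in $H$ at a rate of order $1$. After the link closes, that evidence is worked off only at rate $pd$. A local mistake of duration $\tau$ therefore causes an error that lasts for a time of order $V\tau$.

For fixed signal quality, the worst exponent under \eqref{eq:glob} thus has order $1/N^2$ in general and $1/N$ on graphs of bounded degree. The same holds for the decision $\arg\max_\theta\mu_{k,i}(\theta)$, by taking $\gamma=1/M$ in Theorem \ref{thm:exp} and $\gamma>1/2$ in Theorem \ref{thm:slow}. The algorithm of \cite{src} also has a safeguard that falls back on $\pi_{k,i}$ when the local belief nearly excludes a hypothesis that $\mu_{k,i}$ retains. It never acts for the agents of $H$, whose local beliefs stay uniform.

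\section{An Algorithm with Optimal Exponents}

Call a set $\mathcal F$ of assignments \emph{unambiguous for $k$} if any two of its members with the same profile give agent $k$ the same state. Define
\[
D(y\|x)=\sum_\ell D\big(L_\ell(y_\ell)\|L_\ell(x_\ell)\big),\qquad
J^{\mathcal F}_k(\theta|x)=\min\big\{D(x(\vartheta')\|x):\vartheta'\in\mathcal F,\ \vartheta'_k=\theta\big\}.
\]

Two unambiguous sets are of particular interest. Let $f^{\rm I}_k(y)$ be the first maximizer of $C_k(\cdot;y)$ over $\Theta$, and let $f^{\rm II}_k(y)$ be its first maximizer over $y_k$. Put
\[
\mathcal F^{\rm I}_k=\big\{\vartheta:\bar\Theta_k(x(\vartheta))=\{\theta^{(k)}\}\big\},\qquad
\mathcal F^{\rm II}_k=\big\{\vartheta:f^{\rm II}_k(x(\vartheta))=\theta^{(k)}\big\}.
\]
By Theorem \ref{thm:as}, the cooperative belief of SASL learns exactly on $\mathcal F^{\rm I}_k$. The set $\mathcal F^{\rm II}_k$ contains $\mathcal F^{\rm I}_k$, as well as all assignments with $|x_k|=1$, at which the agent learns alone. Every profile occurs in $\mathcal F^{\rm II}_k$, so no strictly larger set is unambiguous.

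\begin{Exa}[\textbf{A case learned neither alone nor by SASL}]
Let $\Theta=\{\theta_1,\theta_2,\theta_3\}$. Take a path of four agents with states $\theta_1,\theta_1,\theta_1,\theta_3$ and classes $\{\theta_1\},\{\theta_1,\theta_2\},\Theta,\{\theta_3\}$. They form a single sub-network. If $L_4(\theta_1)=L_4(\theta_2)$ and $D(L_4(\theta_3)\|L_4(\theta_1))$ is large enough, then
$C_2(\theta_3;x)>C_2(\theta_1;x)>C_2(\theta_2;x)$.
Agent $2$ learns neither alone nor by SASL, but the assignment belongs to $\mathcal F^{\rm II}_2$.
\end{Exa}

The following algorithm keeps all private data but discards the pooled evidence at the start of each epoch. It has two modes, corresponding to the two sets above.

\medskip
\noindent\rule{\linewidth}{0.4mm}\\
\textbf{Algorithm. Snapshot SASL.}\\
Epoch $j\ge1$ consists of the $2j+1$ times $j^2+1,\dots,(j+1)^2$. In this epoch agent $k$ proceeds as follows.
\begin{enumerate}
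\item Let $\hat Q_k$ be the empirical law of its first $j^2$ observations, and let $\hat x_k$ be the class of the first maximizer of $\pi_{k,j^2}$. Set $u_k(\theta)=-D(L_k(\hat x_k)\|L_k(\theta))$. Raise an \emph{alarm} if $D(\hat Q_k\|L_k(\hat x_k))>1/j$.
\item In the first round, exchange $\hat x_k$ with the neighbors.
\item In each of the other $2j$ rounds, replace $u_k$ by $\sum_\ell[A(\hat x)]_{\ell k}u_\ell$. Forward any alarm raised or heard in this epoch to all neighbors.
\item The \emph{candidates} are $\Theta$ in mode I and $\hat x_k$ in mode II. Let $T_k$ be the set of candidates whose score $u_k$ is within $1/j$ of the best candidate's score. The \emph{decision} is the first element of $T_k$.
\item The \emph{belief} is the point mass on the decision if no alarm was raised or heard and, in mode I, $T_k$ is also a singleton contained in $\hat x_k$. Otherwise the belief is uniform.
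\end{enumerate}
The decision $\hat\theta_{k,i}$ and the belief $\tilde\mu_{k,i}$ at time $i$ are those of the last completed epoch. They are arbitrary until the first epoch ends.\\
\rule{\linewidth}{0.4mm}
\medskip

A message holds at most $M$ real numbers and one bit. Agents need no labels and no knowledge of $N$, of the graph, or of the other likelihoods.

For an arbitrary unambiguous set $\mathcal F$ we use a \emph{relay mode}, which needs more. Agents have labels and, in step 3, forward all labeled classes $\hat x_\ell$ they have heard. Agent $k$ knows which profiles occur in $\mathcal F$ and its own state in each of them. It puts a point mass on that state if there is no alarm and it has received a complete profile that occurs in $\mathcal F$. Otherwise its belief is uniform.

\begin{Thm}[\textbf{Optimal exponent of confident errors}]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item Suppose a rule $\nu_{k,i}$ learns at every $\vartheta\in\mathcal F$. Then $\mathcal F$ is unambiguous for $k$, and for all $x$, $\theta$ and $\gamma\in(0,1)$,
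\[
\overline\ex_x\big(\nu_{k,i}(\theta)\ge\gamma\big)\le J^{\mathcal F}_k(\theta|x).
\]
\item Let $\mathcal F$ be $\mathcal F^{\rm I}_k$ in mode I, $\mathcal F^{\rm II}_k$ in mode II, or any unambiguous set in relay mode. At every $\vartheta\in\mathcal F$, almost surely $\tilde\mu_{k,i}(\theta^{(k)})=1$ for all large $i$. For all $x$, $\theta$ and $\gamma\in(1/M,1)$,
\[
\ex_x\big(\tilde\mu_{k,i}(\theta)\ge\gamma\big)=J^{\mathcal F}_k(\theta|x).
\]
\end{enumerate}
\end{Thm}
\begin{proof}See Appendix \ref{app:opt}.\end{proof}

Thus mode I learns wherever the cooperative belief of SASL does, and no rule with that property has a better exponent of confident errors at any assignment. Mode II is optimal in the same sense on a set that no rule can enlarge.

This optimality relies on abstention, and we bound the probability of an alarm only by $e^{-(1-o(1))\sqrt i}$. The decisions never abstain, so we analyze them separately. Let
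\[
R_\ell(y_\ell)=\big\{Q:D(Q\|L_\ell(y_\ell))\le D(Q\|L_\ell(\theta))\text{ for all }\theta\big\},\qquad
I(y|x)=\sum_\ell\min_{Q\in R_\ell(y_\ell)}D\big(Q\|L_\ell(x_\ell)\big).
\]

\begin{Thm}[\textbf{Error exponent of the decisions}]\label{thm:dec}
Let $f_k$ be $f^{\rm I}_k$ in mode I and $f^{\rm II}_k$ in mode II, and put $E_k(x)=\min\{I(y|x):f_k(y)\ne f_k(x)\}$.
\begin{enumerate}
\item For every profile $x$, $\ \ex_x\big(\hat\theta_{k,i}\ne f_k(x)\big)=E_k(x)\ge c$.
\item Any decisions $\theta'_i$ based on the data of all agents up to time $i$ satisfy
\[
\limsup_{i\to\infty}-\frac1i\log\max_x\PP_x\big(\theta'_i\ne f_k(x)\big)\le\min_xE_k(x).
\]
\item If moreover $\PP_y(\theta'_i=f_k(y))\to1$ for every $y$, then for every $x$,
\[
\overline\ex_x\big(\theta'_i\ne f_k(x)\big)\le(4+2B)E_k(x).
\]
\end{enumerate}
\end{Thm}
\begin{proof}See Appendix \ref{app:dec}.\end{proof}

In both modes $f_k(x)=\theta^{(k)}$ on $\mathcal F^{\rm I}_k$. Wherever \cite[Theorem 2]{src} guarantees learning, the decisions therefore have error exponent at least $c$, whatever the network. In mode II, the competitors in part 3 are exactly the decisions that are consistent on $\mathcal F^{\rm II}_k$.

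In Example \ref{ex}, every $k\in H$ has $\bar\Theta_k(y)=y_1$ for all $y$. In both modes its exponent is thus $c$ for decisions and $d$ for confident errors. On the cliques of Theorem \ref{thm:slow}, both exponents of SASL are at most $27c/N^2$.

\section{Conclusions}

SASL learns exactly when the true state is the unique maximizer of the sub-network confidence, and its error probability is then exponentially small. Its worst-case exponent under \eqref{eq:glob} has order $1/N^2$, because evidence that crosses a wrongly opened link is retained. Pooling afresh in each epoch removes this loss, and a local goodness-of-fit test then gives the optimal exponent of confident errors. We have not determined the exact exponent of SASL on each individual network.

\appendices

\section{Proof of Lemma \ref{lem:track}}\label{app:track}

\emph{Part 1.} Let $r=t^{-3}/M$. If $t$ is $x$-bad, some $\ell$ and some $\theta\notin x_\ell$ have $\pi_{\ell,t}(\theta)>r$. The likelihood ratio $Z=\pi_{\ell,t}(\theta)/\pi_{\ell,t}(\theta^{(\ell)})$ then exceeds $r$. Let $u\in[0,1]$ attain $\Ch(L_\ell(x_\ell),L_\ell(\theta))$. Markov's inequality gives
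\[
\PP_x(Z>r)\le r^{-u}\EE_xZ^u\le Mt^3e^{-ct}.
\]
Sum over at most $NM$ pairs $(\ell,\theta)$.

\emph{Part 2.} Write $A=A(y)$, and let $t$ be a time that is not $y$-bad. The belief $\pi_{\ell,t}$ is constant on $y_\ell$, so its $\ell_1$ distance from the uniform law on $y_\ell$ is at most $2t^{-3}$. Hence $|w_{k\ell,t}-\eta_{k\ell}|\le4t^{-3}$. Nonzero nonnegative vectors satisfy
\[
\Big\|\frac{w}{\|w\|_1}-\frac{\eta}{\|\eta\|_1}\Big\|_1\le\frac{2\|w-\eta\|_1}{\|\eta\|_1}.
\]
Since $\sigma_k\ge1$, we obtain $\|A_t^\T-A^\T\|_\infty\le8Nt^{-3}$.

By \eqref{eq:crude}, $\|\lambda_{t-1}+\mathcal L_t\|_\infty\le Bt$. Therefore $r_t=(A_t^\T-A^\T)(\lambda_{t-1}+\mathcal L_t)$ satisfies $\|r_t\|_\infty\le8NBt^{-2}$. Iterating \eqref{eq:rec},
\[
\lambda_i=(A^\T)^{i-\tau}\lambda_\tau+\sum_{t=\tau+1}^i(A^\T)^{i-t+1}\mathcal L_t+\sum_{t=\tau+1}^i(A^\T)^{i-t}r_t.
\]
Each entry of the first term is an average of entries of $\lambda_\tau$. The last term has norm at most $16NB$. Let $\Pi(y)$ be the matrix with rows $p_k(\cdot;y)$, so that $[\Pi(y)\mathcal L_t]_k=Y^y_{k,t}$. Replacing each power in the middle term by $\Pi(y)$ gives \eqref{eq:track} with
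\[
K=16NB+B\max_y\sum_{n\ge1}\big\|(A(y)^\T)^n-\Pi(y)\big\|_\infty<\infty.
\]

\section{Proof of Theorem \ref{thm:as}}\label{app:as}

By Lemma \ref{lem:track} and the Borel--Cantelli lemma, the last $x$-bad time $T$ is finite almost surely. Set $T=0$ if there is none. Using \eqref{eq:crude} up to time $T$ and \eqref{eq:track} afterwards,
\begin{equation}\label{eq:bdd}
\sup_i\Big|\lambda_{k,i}-\sum_{t=1}^iY^x_{k,t}\Big|\le2BT+K.
\end{equation}
The variables $Y^x_{k,t}$ are bounded and i.i.d., with mean $C_k(\theta;x)-C_k(\theta';x)$. By the strong law, $\lambda_{k,i}/i$ tends to this mean for every pair. The largest belief lies between $1/M$ and $1$, so the first claim follows. It shows that (a) implies (b), and (b) implies (c).

Suppose (a) fails. Some $\theta\ne\theta^{(k)}$ then has $C_k(\theta;x)\ge C_k(\theta^{(k)};x)$. For the pair $(\theta,\theta^{(k)})$,
\[
\liminf_{i\to\infty}\PP_x\Big(\sum_{t\le i}Y^x_{k,t}\ge0\Big)\ge\frac12.
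\]
This follows from the central limit theorem if the variance is positive, and is immediate otherwise. Choose $r$ with $\PP_x(2BT+K>r)\le1/4$. By \eqref{eq:bdd}, $\liminf_i\PP_x(\lambda_{k,i}\ge-r)\ge1/4$. On this event $\mu_{k,i}(\theta^{(k)})\le1/(1+e^{-r})$, so (c) fails.

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

\emph{Part 1.} Suppose $\mu_{k,i}(\theta)\ge\gamma$, so that $\lambda_{k,i}\ge\log\gamma$. If $\tau$ is the last $x$-bad time up to $i$, or $0$ if there is none, then \eqref{eq:crude} and \eqref{eq:track} give
\begin{equation}\label{eq:tail}
\sum_{t=\tau+1}^iY^x_{k,t}\ge\log\gamma-K-B\tau.
\end{equation}
We take a union bound over the value of $\tau$. For fixed $\tau\ge1$, the event that $\tau$ is $x$-bad depends only on the data up to time $\tau$, so it is independent of \eqref{eq:tail}. Lemma \ref{lem:track} and Markov's inequality yield
\[
\PP_x\big(\mu_{k,i}(\theta)\ge\gamma\big)\le\sum_{\tau=0}^iNM^2i^3e^{-c\tau}\,(e^K/\gamma)^s\,e^{sB\tau-(i-\tau)\phi(s)}.
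\]
There are at most $2i$ terms, and the stated bound follows. Since $\phi(0)=0$ and $\phi'(0)=C_k(\theta';x)-C_k(\theta;x)>0$, taking $s>0$ small shows that $G>0$.

\emph{Part 2.} Under \eqref{eq:glob}, all agents of $\bar{\mathcal N}_k$ have state $\theta^{(k)}$, and $\theta'=\theta^{(k)}$. By independence across agents,
\[
\phi(s)=\sum_{\ell\in\bar{\mathcal N}_k}\phi_\ell\big(s\,p_k(\ell;x)\big),\qquad
\phi_\ell(u)=-\log\sum_\zeta L_\ell(\zeta|\theta')^{1-u}L_\ell(\zeta|\theta)^u.
\]
Each $\phi_\ell$ is concave and vanishes at $0$ and $1$, so it is nonnegative on $[0,1]$. Also $\phi_\ell(u)\le Bu$ there.

By \eqref{eq:glob}, some $\ell\in\bar{\mathcal N}_k$ has $\theta\notin x_\ell$. For this agent there is $u^*\le1$ with $\phi_\ell(u^*)\ge c$, and hence $u^*\ge c/B$. Concavity gives $\phi_\ell(u)\ge cu$ for $0\le u\le c/B$.

Take $s=c/(2B)\le1/2$. Since $p_k(\ell;x)\ge1/V_k$, we get $\phi(s)\ge c^2/(2BV_k)$. Also $c-sB=c/2\ge c^2/(2BV_k)$. Finally, every agent has $\sigma_\ell\le1+\deg_{\max}\le N$, which bounds $V_k$.

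\section{Proof of Theorem \ref{thm:slow}}\label{app:slow}

We use the pair $(\theta,\theta')=(-,+)$. Put
\[
\Delta=pd=-\EE_xY^x_{k,1},\qquad b=d\,\frac{V'+1}{V+V'+2}.
\]
Fix $\beta$ with $\Delta/(\Delta+b)<\beta<1$. Then take $\delta\in(0,1/2)$ small enough that
\begin{equation}\label{eq:delta}
(1+3\delta B/d)\beta<1,\qquad \beta(b-3\delta B^2/d)>(1-\beta)\Delta.
\end{equation}
Let $\tau=\lfloor\beta i\rfloor$ and $\tau'=\lceil(1+3\delta B/d)\tau\rceil$, so that $\tau'<i$ for large $i$.

Define a law $\mathbb Q_i$ for the data up to time $i$ by making one change to $\PP_x$: each of the first $\tau$ observations of agent $1$ equals $-$ with probability $1/2+\delta$. Below, $o(i)$ denotes a term whose ratio to $i$ tends to $0$ in $\mathbb Q_i$-probability.

\emph{Up to time $\tau$.} Let $y$ be the profile obtained from $x$ by setting $y_1=\{-\}$. Under $y$ the link from agent $1$ to $H'$ has $\eta=1$, and all other values of $\eta$ are unchanged. The whole graph is one sub-network, with $\sum_\ell\sigma_\ell=V+V'+2$, of which $H'$ contributes $V'+1$.

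In this phase the data are i.i.d.\ over time. The mean of $\mathcal L_{\ell,t}$ is $2\delta B$ for agent $1$, $d$ on $H'$, and $0$ on $H$. Hence $Y^y_{\ell,t}$ has mean at least $b$ for every $\ell$. If this phase continued forever, the strong law would make the local belief of every informed agent in $+$ decay exponentially. There would then be only finitely many $y$-bad times, almost surely. The argument for \eqref{eq:bdd}, applied with $y$, gives
\[
\min_\ell\lambda_{\ell,\tau}\ge b\tau-o(i).
\]

\emph{After time $\tau$.} By the strong law, uniformly for $\tau'\le t\le i$,
\[
\log\frac{\pi_{1,t}(-)}{\pi_{1,t}(+)}=2\delta B\tau-d(t-\tau)+o(i)\le-\delta B\tau+o(i).
\]
For agents in $H'$, the same log-ratio is $dt+o(i)$. With $\mathbb Q_i$-probability tending to $1$, there is therefore no $x$-bad time in $(\tau',i]$. Applying \eqref{eq:crude} from $\tau$ to $\tau'$, and \eqref{eq:track} from $\tau'$ to $i$, we obtain
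\begin{align*}
\lambda_{k,i}&\ge b\tau-B(\tau'-\tau)-\Delta(i-\tau')-o(i)\\
&\ge i\big[\beta(b-3\delta B^2/d)-(1-\beta)\Delta\big]-o(i).
\end{align*}
By \eqref{eq:delta}, $\mathbb Q_i(\mu_{k,i}(-)\ge\gamma)\to1$.

\emph{Cost of the change.} The divergence of $\mathbb Q_i$ from $\PP_x$ is $\tau D(\mathrm{Ber}(1/2+\delta)\|\mathrm{Ber}(q))$, and $D(\mathrm{Ber}(1/2)\|\mathrm{Ber}(q))=c$. Apply Lemma \ref{lem:com}, let $\delta\downarrow0$, and then let $\beta\downarrow\Delta/(\Delta+b)$. The upper exponent is at most $c\Delta/(\Delta+b)\le c\Delta/b$, which is \eqref{eq:slow}.

\emph{Cliques and paths.} If $V'\ge V$, the right side of \eqref{eq:slow} is at most $3c/V$. For $N\ge7$, take $n=\lfloor(N-1)/2\rfloor\ge3$ and $n'=N-1-n\ge n$. For cliques,
\[
V'=(n')^2\ge V=\frac{n(n+1)}2+2\ge\frac{N(N-2)}8+2\ge\frac{N^2}9.
\]
For paths joined to agent $1$ at their ends, $V'=3n'-2\ge V=2n+1\ge N-1$.

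\emph{The constant.} In this example $\phi(s)=\phi_1(sp)$, with $\phi_1'(0)=d$. For fixed $0<s<c/B$, we have $\min\{c-sB,\phi(s)\}/p\to sd$ as $V\to\infty$. Hence $\liminf G/p\ge cd/B=(1-2q)c$. If also $V'/V\to\infty$, the right side of \eqref{eq:slow} divided by $p$ tends to $c$. The ratio of $G$ to the true upper exponent thus has lower limit at least $1-2q$, and $q$ can be arbitrarily small.

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

\emph{Part 1.} Assignments with the same profile give the same law to the data, and the beliefs in two different states cannot both tend to $1$. So $\mathcal F$ is unambiguous. Now let $\vartheta'\in\mathcal F$ have $\vartheta'_k=\theta$ and profile $y$. Then $\PP_y(\nu_{k,i}(\theta)\ge\gamma)\to1$, and Lemma \ref{lem:com} bounds the upper exponent under $\PP_x$ by $D(y\|x)$. Minimize over $\vartheta'$.

\emph{Part 2.} We first identify the output in late epochs. There are finitely many profiles. Hence there are constants $K'$ and $\rho<1$ such that, at the end of epoch $j$ in modes I and II,
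\[
|u_k(\theta)-C_k(\theta;\hat x)|\le K'\rho^j\quad\text{for all }k,\ \theta\text{ and all data}.
\]
For large $j$ we have $2K'\rho^j<1/j$, and every nonzero difference $|C_k(\theta;y)-C_k(\theta';y)|$ exceeds $2/j$. Then $T_k$ is exactly the set of maximizers of $C_k(\cdot;\hat x)$ among the candidates. Once $2j\ge N$, alarms and relayed classes reach every agent. So, beyond a deterministic epoch, the following hold.
\begin{itemize}
\item In modes I and II, the decision is $f^{\rm I}_k(\hat x)$ and $f^{\rm II}_k(\hat x)$, respectively.
\item In every mode, the belief is the point mass on $\theta$ exactly when no agent raises an alarm and $\hat x=x(\vartheta')$ for some $\vartheta'\in\mathcal F$ with $\vartheta'_k=\theta$. If this holds for no $\theta$, the belief is uniform.
\end{itemize}
The output at time $i$ uses the first $t=j^2$ observations, where $t/i\to1$.

The maximum-likelihood class $\hat x_\ell$ minimizes $D(\hat Q_\ell\|L_\ell(\cdot))$. An alarm raised by $\ell$ therefore implies $D(\hat Q_\ell\|L_\ell(x_\ell))>1/j$. By \eqref{eq:types}, this has $\PP_x$-probability at most $(j^2+1)^{|\mathcal Z_\ell|}e^{-j}$, which is summable in $j$. By the strong law, $\hat x=x$ in all late epochs. This proves the almost-sure claim.

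Let $\gamma>1/M$. For large $i$, the event $\tilde\mu_{k,i}(\theta)\ge\gamma$ requires the belief to be the point mass on $\theta$. Then one of the profiles $y$ in the definition of $J^{\mathcal F}_k(\theta|x)$ satisfies
\[
\hat Q_\ell\in\Gamma_{\ell,j}:=\big\{Q:D(Q\|L_\ell(y_\ell))\le1/j\big\}\quad\text{for every }\ell.
\]
By Pinsker's inequality, $\Gamma_{\ell,j}$ shrinks to the point $L_\ell(y_\ell)$. The function $D(\cdot\|L_\ell(x_\ell))$ is continuous. By \eqref{eq:types} and independence across agents, the displayed event has probability at most $\exp(-tD(y\|x)+o(t))$. A union bound over $y$ shows that the lower exponent is at least $J^{\mathcal F}_k(\theta|x)$. Part 1 gives the reverse inequality.

\section{Proof of Theorem \ref{thm:dec}}\label{app:dec}

\emph{Part 1.} By Appendix \ref{app:opt}, $\hat\theta_{k,i}=f_k(\hat x)$ for large $i$. The event $\hat x_\ell=y_\ell$ implies $\hat Q_\ell\in R_\ell(y_\ell)$. Conversely, it holds whenever $\hat Q_\ell$ satisfies strictly all the inequalities defining $R_\ell(y_\ell)$ with $\theta\notin y_\ell$. These inequalities are linear in $Q$, and $L_\ell(y_\ell)$ satisfies them strictly. Their strict solutions therefore form an open set that is dense in $R_\ell(y_\ell)$. Sanov's theorem and independence give $\ex_x(\hat x=y)=I(y|x)$. Summing over the profiles with $f_k(y)\ne f_k(x)$ gives the exponent $E_k(x)$.

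For $Q\in R_\ell(y_\ell)$ and $u\in[0,1]$,
\begin{align*}
D(Q\|L_\ell(x_\ell))&\ge(1-u)D(Q\|L_\ell(x_\ell))+uD(Q\|L_\ell(y_\ell))\\
&\ge-\log\sum_\zeta L_\ell(\zeta|x_\ell)^{1-u}L_\ell(\zeta|y_\ell)^u,
\end{align*}
where the second step is Jensen's inequality. Hence
\begin{equation}\label{eq:Ich}
I(y|x)\ge\sum_\ell\Ch\big(L_\ell(x_\ell),L_\ell(y_\ell)\big),
\end{equation}
which is at least $c$ when $y\ne x$.

\emph{Part 2.} If $f_k$ is constant, there is nothing to prove. Otherwise choose $x,y$ minimizing $I(y|x)$ subject to $f_k(x)\ne f_k(y)$. Change $x$ into $y$ one coordinate at a time. Some two consecutive profiles have different values of $f_k$. They differ at a single agent $\ell$, so the Chernoff information between their one-step laws is $\Ch(L_\ell(x_\ell),L_\ell(y_\ell))$. By \eqref{eq:Ich}, this is at most $I(y|x)$. The decisions $\theta'_i$ define a test between these two profiles, and Chernoff's theorem gives the claim.

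\emph{Part 3.} We use a standard comparison of KL divergence with Hellinger distance. The function $g(z)=2z^2\log z-z^2+1$ has $g(1)=g'(1)=0$, and $g''(z)=4+4\log z\le4+2B$ for $0<z\le e^{B/2}$. So $g(z)\le(2+B)(z-1)^2$ on this range. For positive laws with $P/Q\le e^B$,
\[
D(P\|Q)=\sum Q\,g\big(\sqrt{P/Q}\big)\le(4+2B)\Big(1-\sum\sqrt{PQ}\Big)\le(4+2B)\Ch(P,Q).
\]
With \eqref{eq:Ich}, this gives $D(y\|x)\le(4+2B)I(y|x)$. If $f_k(y)\ne f_k(x)$, then $\PP_y(\theta'_i\ne f_k(x))\to1$. Apply Lemma \ref{lem:com} and minimize over such $y$.

\section{Auxiliary Results}

We use two classical results \cite[Chapter 11]{ct}. Let $P,P'$ be positive laws on a finite set $\mathcal Z$, and let $\hat Q$ be the empirical law of $t$ independent samples from $P$.

\emph{Sanov's theorem.} For any set $\Gamma$ of laws on $\mathcal Z$,
\begin{equation}\label{eq:types}
\PP(\hat Q\in\Gamma)\le(t+1)^{|\mathcal Z|}\exp\Big(-t\inf_{Q\in\Gamma}D(Q\|P)\Big).
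\end{equation}
For a fixed set $\Gamma$ that is open in the simplex, the probability is also at least $\exp(-t\inf_{Q\in\Gamma}D(Q\|P)-o(t))$.

\emph{Chernoff's theorem.} For any sequence of tests between $P$ and $P'$ based on $t$ independent samples, the larger of the two error probabilities is at least $\exp(-t\Ch(P,P')-o(t))$.

We also use the standard change-of-measure bound.

\begin{Lem}[\textbf{Change of measure}]\label{lem:com}
Let $\mathbb Q_i$ be a law for the data up to time $i$, and let $\PP_x^i$ be their law under $\PP_x$. If the events $\mathcal E_i$ depend on these data and $\mathbb Q_i(\mathcal E_i)\to1$, then
\[
\overline\ex_x(\mathcal E_i)\le\limsup_{i\to\infty}\frac1iD(\mathbb Q_i\|\PP_x^i).
\]
\end{Lem}
\begin{proof}
The data-processing inequality, applied to the indicator of $\mathcal E_i$, gives
$D(\mathbb Q_i\|\PP_x^i)\ge-\mathbb Q_i(\mathcal E_i)\log\PP_x(\mathcal E_i)-\log2$.
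\end{proof}

\end{document}
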